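\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sd}{\mathit{Sd}}
\newcommand{\mpac}{m^{\mathit{PAC}}(\eps,\delta)}
\newcommand{\tup}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\last}{end}

\title{An Unavoidable Logarithm in Learning Competitive Equilibria\\ of Exchange Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jha and Zick showed that a consistent solver learns a solution concept of dimension $d$ from $O(\frac d\eps\log\frac1\eps)$ samples, at constant confidence, and left lower bounds open. We study how far this can be improved in one of their domains: exchange economies with $n$ players, $k$ divisible goods and convex preferences, where bundles are sampled from an unknown distribution with a density. For equal endowments and $n\ge k\ge 8$, we prove that the optimal sample complexity of finding a PAC competitive equilibrium is
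\[
\Theta\!\left(\frac{n+k\log(1/\eps)+\log(1/\delta)}{\eps}\right).
\]
In this regime the logarithm can be removed for the players, but no algorithm can remove it for the goods, even if valuations are concave and monotone. For unequal endowments our upper bound grows by at most $O(k\log k/\eps)$. The lower bound hides End-of-Line instances in the economy, so that any accurate outcome must locate the ends of most lines, while each sample reveals at most one link.
\end{abstract}

\section{Introduction}
An economic solution can often be learned from data without learning the preferences behind it. As a simple example, suppose that prices are fixed and that we see a consumer's values for $m$ random bundles. We give her the best sampled bundle that she can afford. A fresh bundle is then affordable and better with probability at most $1/(m+1)$, on average over the sample, however complicated her valuation is. About $1/\eps$ samples therefore give error $\eps$.

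In a market, the prices must also be chosen from the data. Jha and Zick~\cite{JZ} give a general recipe for such problems: bound the \emph{solution dimension} $d$, and output any solution consistent with the sample. This takes $O(\frac d\eps\log\frac1\eps)$ samples. There are two reasons to hope that a careful solver can avoid the logarithm:
\begin{enumerate}
\item in binary classification it can always be removed, by a majority vote of consistent hypotheses~\cite{Hanneke};
\item in convex problems such as learning halfspaces, it is removed by selecting the right consistent hypothesis~\cite{BHMZ}.
\end{enumerate}
Budget sets are halfspaces, and preferences in an exchange economy are convex. An equilibrium, however, is obtained from a fixed-point theorem. We show that this has a statistical cost which no selection rule avoids.

\subsection{Our Contributions}
We consider the class of all exchange economies with continuous convex preferences, as in~\cite[Appendix C]{JZ}, and distributions with a density. In Section~\ref{sec:upper} we show that if the endowments take $\tau$ distinct values, then
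\[
O\big((n+k\log(\tau/\eps)+\log(1/\delta))/\eps\big)
\]
samples suffice. In Section~\ref{sec:lower} we prove our main result: for $n,k\ge8$ and equal endowments, \emph{every} solver needs
\[
\Omega\big((n+k+\min\{n,k\}\log(1/\eps)+\log(1/\delta))/\eps\big)
\]
samples, even for concave nondecreasing valuations. The solver may be randomized, inconsistent and computationally unbounded.

For equal endowments and $n\ge k\ge8$ the two bounds match, and the solution dimension is $\Theta(n)$. The general bound of~\cite{JZ} is thus optimal in this domain when $n=\Theta(k)$, and loses a factor of order $\min\{n/k,\log(1/\eps)\}$ at constant confidence when $n$ is larger. The proof also gives an $\Omega(\frac1\eps\log\frac1\eps)$ lower bound for variational inequalities in $\R^6$ with sampled linear constraints.

\subsection{Related Work}
Solutions have been learned from samples in cooperative games~\cite{BPZ,BSV}, hedonic games~\cite{SZ} and Fisher markets with indivisible goods~\cite{JZ,LPVZ}. Hsu et al.~\cite{HMRRV} study a different market model, in which buyers are sampled. For exchange economies, \cite{JZ} discusses the existence of consistent outcomes. We know of no earlier sample complexity lower bound for this problem.

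The closest lower bounds concern proper learning. Bousquet et al.~\cite{BHMZ}, building on Daniely and Shalev-Shwartz~\cite{DS}, show by a coupon collector argument that some concept classes force a factor $\log\frac1\eps$ on all proper learners. We also use coupon collecting. Their examples depend on a convenient hypothesis being absent from the class. Our solver may output any feasible outcome, so the economy itself must exclude the convenient ones. Paccagnan and Campi~\cite{PC} bound the error of variational inequalities with sampled constraints, assuming that the solution is unique and nondegenerate. Our instances have many solutions.

Two classical ideas enter our construction. The first is the encoding of End-of-Line~\cite{Pap} as a fixed-point problem~\cite{HPV,CD}. The second is Debreu's decomposition of a vector field into individual demands~\cite{Deb74}, of which Lemma~\ref{lem:lists} is a finite, quantitative variant. The additional work here is to express each link by two linear constraints on prices, and to ensure that the observed values disclose nothing else.

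\subsection{PAC Equilibria in Exchange Economies}
There are $n$ players and $k$ divisible goods. Player $i$ has a known endowment $e_i\in[0,1]^k$, where $\sum_ie_i=\one$, and an unknown continuous quasi-concave valuation $v_i:[0,1]^k\to\R_+$. Endowments are \emph{equal} if every $e_i=\frac1n\one$. An \emph{outcome} $\tup{\pi,p}$ consists of prices $p\in\Delta=\{p\in\R^k_+:p\cdot\one=1\}$ and bundles $\pi(i)\in[0,1]^k$ such that
\[
\textstyle\sum_i\pi(i)\le\one\qquad\text{and}\qquad p\cdot\pi(i)\le p\cdot e_i\ \text{ for all }i .
\]
A bundle $b$ is an \emph{objection} if some player $i$ has $p\cdot b\le p\cdot e_i$ and $v_i(b)>v_i(\pi(i))$. It is a \emph{strict objection} if this holds with $p\cdot b<p\cdot e_i$. As in~\cite{LPVZ}, the \emph{loss} of an outcome under a distribution $\D$ is the probability that $b\sim\D$ is an objection.

A \emph{solver} receives $m$ independent bundles from $\D$, each labelled with all $n$ values, and returns an outcome. Given the endowments, $\mpac$ is the least $m$ for which some solver has loss at most $\eps$ with probability at least $1-\delta$, for all valuations and all $\D$ with a density. Under a density, almost every objection is strict. Our bounds on $\mpac$ also hold for arbitrary distributions if only strict objections are counted, with the same proofs. Throughout, $0<\eps\le\frac1{16}$ and $0<\delta\le\frac14$, logarithms are natural, and $|\cdot|$ is the Euclidean norm of a vector.

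\subsection{The Solution Dimension}
The solution dimension $\Sd$ is the largest VC dimension, over valuation profiles, of the family of objection sets of outcomes. By~\cite[Theorem 2.4]{JZ}, a solver that never leaves an objection in its sample needs only
\begin{equation}\label{eq:JZ}
O\big((\Sd\log(1/\eps)+\log(1/\delta))/\eps\big)
\end{equation}
samples. The following estimate, proved in the appendix, serves only to compare our results with~\eqref{eq:JZ}.

\begin{proposition}\label{prop:Sd}
For equal endowments and $k\ge2$, we have $n\le\Sd\le5(n+k)$. The same holds for strict objections.
\end{proposition}

\section{Consistent Solvers for Exchange Economies}\label{sec:upper}
\subsection{Existence and Ties}
We call an outcome \emph{consistent} with a sample if no sampled bundle is a strict objection, under any valuations that agree with the labels. Theorem C.1 of~\cite{JZ} asserts that all sampled objections can be avoided. This can fail when bundles lie on a budget hyperplane.

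\begin{example}
Let $n=k=2$ and $e_1=e_2=(\frac12,\frac12)$. Sample $(1,0)$, $(\frac12,\frac12)$ and $(\frac14,\frac34)$. For $\gamma\ge1$, the quasi-concave valuations
\[
v_1(y)=\big(1+y_1-\gamma(1-y_1-y_2)^+\big)^+,\qquad v_2(y)=\big(1+\min\{y_2,3y_1\}-\gamma(1-y_1-y_2)^+\big)^+
\]
give labels independent of $\gamma$. Suppose one outcome has no sampled objection for any $\gamma$. The endowment is affordable, so each $\pi(i)$ has coordinate sum at least $1$. Hence $\pi(1)=(s,1-s)$ and $\pi(2)=(1-s,s)$ for some $s$. If $p_1\le p_2$, the first bundle forces $s=1$. If $p_1\ge p_2$, the third forces $s=\frac34$. Thus $p_1\ne p_2$ and $s\neq\frac12$. But the two budget constraints give $(s-\frac12)(p_1-p_2)=0$.
\end{example}

With strict objections, the fixed-point approach of~\cite{JZ} succeeds. We use the Gale--Nikaido--Debreu lemma~\cite[Section 5.6]{Deb59}: if a bounded correspondence $Z$ from $\Delta$ to $\R^k$ has a closed graph and nonempty convex values, and $p\cdot z\le0$ whenever $z\in Z(p)$, then some $Z(p)$ contains a vector $z\le0$.

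\begin{lemma}\label{lem:exist}
Every labelled sample $b_1,\dots,b_m$ admits a consistent outcome.
\end{lemma}
\begin{proof}
Let $y_{ij}=v_i(b_j)$, and add $b_0=0$ with $y_{i0}=-\infty$. Let $J_i(p)$ be the set of indices $j\ge0$ such that $p\cdot b_j\le p\cdot e_i$, and $p\cdot b_l\ge p\cdot e_i$ for all $l$ with $y_{il}>y_{ij}$. If $i$ can strictly afford some sampled bundle, then $J_i(p)$ contains the index of a best such bundle. Otherwise it contains $0$. Each set $\{p:j\in J_i(p)\}$ is closed, so
\[
Z(p)=\textstyle\sum_i\conv\{b_j-e_i:j\in J_i(p)\}
\]
satisfies the conditions above. We obtain an outcome with $\pi(i)\in\conv\{b_j:j\in J_i(p)\}$. If $l\ge1$ and $p\cdot b_l<p\cdot e_i$, then every $j\in J_i(p)$ has $y_{ij}\ge y_{il}$. Quasi-concavity gives $v_i(\pi(i))\ge v_i(b_l)$.
\end{proof}
These conditions on the outcome are semialgebraic in the data, so it can be selected measurably.

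\subsection{Removing the Logarithm for the Players}
\begin{theorem}\label{thm:upper}
Suppose the endowments take $\tau$ distinct values, $\D$ has a density, and
\[
m\ge\frac{32}\eps\Big(n+k\log\frac{64\tau}\eps+\log\frac2\delta\Big).
\]
With probability at least $1-\delta$, every consistent outcome has loss at most $\eps$.
\end{theorem}
\begin{proof}
Given a sample $T$ and prices $p$, let $E_T(p)$ be the set of bundles that some player can strictly afford and strictly prefers to all bundles of $T$ that she can strictly afford. It contains every strict objection to a consistent outcome with prices $p$. We bound the probability that $\D(E_T(p))>\eps$ for some $p$, using a double sample~\cite{BEHW}.

Draw a second sample $T'$ of size $m$, and let $s=\lceil\eps m/2\rceil\ge4n$. By Chebyshev's inequality, a set of mass greater than $\eps$ contains at least $s$ points of $T'$ with probability at least $\frac12$. Our probability is therefore at most twice the probability that some $E_T(p)$ contains $s$ points of $T'$.

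Fix the $2m$ points and split them uniformly into $T$ and $T'$. The prices matter only through which points each player can strictly afford. This is determined by which of at most $2m\tau$ linear forms are negative at $p$. By Sauer's lemma there are at most $(2\mathrm em\tau/k)^k$ such patterns.

Fix one pattern. For each player in turn, scan her strictly affordable points from best to worst, uncovering whether each belongs to $T$ or $T'$, and stop at her first point of $T$. This uncovers at most $n$ points of $T$, and every point of $T'$ in $E_T(p)$. Afterwards, uncover the remaining points in any order. If $E_T(p)$ contains $s$ points of $T'$, then at most $n\le s/4$ of the first $s$ uncovered points lie in $T$. Uncovering is sampling without replacement, so this has probability at most $\exp(-s/8)$ by Hoeffding's inequality.

The total probability is at most $2(2\mathrm em\tau/k)^k\exp(-\eps m/16)$. The inequality $\log x\le x-1$ gives $k\log(2\mathrm em\tau/k)\le k\log(64\tau/\eps)+\eps m/32$, so the total is at most $\delta$.
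\end{proof}

\section{A Lower Bound for All Solvers}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There is an absolute constant $\alpha>0$ such that, for all $n,k\ge8$ and equal endowments,
\[
\mpac\ge\frac\alpha\eps\Big(n+k+\min\{n,k\}\log\frac1\eps+\log\frac1\delta\Big).
\]
This holds even if all valuations are known to be concave and nondecreasing.
\end{theorem}

The main task is the term $\min\{n,k\}\log\frac1\eps$. We first describe a guessing problem that needs a logarithmic factor. We then express it as a variational inequality in six dimensions, and realize many copies of that inequality in one economy. In this section $O(\cdot)$ hides absolute constants, and the integer $M$ exceeds a sufficiently large absolute constant.

\subsection{Finding the End of a Line from Random Links}
A \emph{line} $\sigma$ is an ordering of $[M]$ that starts with $1$. Its \emph{links} are its $M-1$ ordered pairs of consecutive elements, and $\last(\sigma)$ is its last element.

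\begin{lemma}\label{lem:guess}
Let $\sigma_1,\dots,\sigma_r$ be independent uniform lines. In each of $m$ independent rounds at most one link is shown, together with the index of its line, and each of the $r(M-1)$ links is shown with probability $\mu$. If $m\le(\log M)/(4\mu)$, then any procedure names at least $3r/4$ of the ends correctly with probability at most $\frac12$.
\end{lemma}
\begin{proof}
Fix one line, and let $J$ count its links that are never shown. Since $\mu\le\frac12$,
\[
\E J=(M-1)(1-\mu)^m\ge(M-1)/\sqrt M .
\]
As $(1-2\mu)^m\le(1-\mu)^{2m}$, the variance of $J$ is at most $\E J$. Hence $\Pr[J<\E J/2]\le4/\E J$.

All tuples of lines containing the shown links give the transcript the same probability. The shown links cut our line into $J+1$ segments. Given the transcript, the segment containing $1$ comes first, and the other $J$ are in uniformly random order. When $J\ge1$, a guess is therefore correct with conditional probability at most $1/J$. Overall it is correct with probability at most $6/\E J$. By Markov's inequality, at least $3r/4$ guesses are correct with probability at most $8/\E J\le\frac12$.
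\end{proof}

\subsection{From Lines to Variational Inequalities}
Let $s_1^\sigma(a)$ and $s_2^\sigma(a)$ be the successor and the predecessor of $a$ in $\sigma$, or $0$ if there is none. We store these two tables as heights of parabolic bumps. For $z\in\R^2$ and $j\in\{1,2\}$, put
\[
h_j^\sigma(z)=\max\Big\{0,\ \max_{a\in[M]}s_j^\sigma(a)(z_j-a)(a+1-z_j)\Big\}.
\]
The map $h^\sigma=(h_1^\sigma,h_2^\sigma)$ is $M$-Lipschitz. The \emph{cells} are the squares $C_{a,a'}=[a,a+1]\times[a',a'+1]$ with $a,a'\in[M]$. We say that $z$ \emph{points to} $a$ if it lies in the interior of $C_{a,a}$.

We use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

\begin{lemma}\label{lem:plane}
There is an $O(M)$-Lipschitz map $F:\R^2\times\R^2\to[0,M+2]^2$ such that, for every line $\sigma$ and every $z\in\R^2$, if $|F(z,h^\sigma(z))-z|<1$ then $z$ points to $\last(\sigma)$.
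\end{lemma}
\begin{proof}
We first build a map $F_\sigma$ for each line, and then combine these maps.

Draw $\sigma$ as a walk through adjacent cells. The link $(a,a')$ goes vertically from $C_{a,a}$ to $C_{a,a'}$, and then horizontally to $C_{a',a'}$. Each side of a cell is crossed at most once. The crossings of horizontal sides in column $a$ depend only on $s_1^\sigma(a)$. The crossings of vertical sides in row $a'$ depend only on $s_2^\sigma(a')$.

Identify $\R^2$ with $\mathbb C$, and define a map $\chi_\sigma$ from the union of all sides to the unit circle. It equals $1$ at corners and on uncrossed sides. On a crossed side it makes one positive turn at constant speed, as the side is traversed counterclockwise around the cell being entered. The winding number of $\chi_\sigma$ around a cell is the number of entries minus the number of exits. This is $-1$ for $C_{1,1}$, it is $+1$ for the final cell of the walk, and it is $0$ for all others.

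Let $z_0$ be the center of $C_{1,1}$, and on the sides put
\[
f_\sigma(z)=\chi_\sigma(z)\,\frac{z_0-z}{|z_0-z|}.
\]
Then $f_\sigma$ has winding number $0$ around every cell except the final one. On the boundary of such a cell, $f_\sigma=\exp(\mathrm i\vartheta)$ for a real $O(1)$-Lipschitz function $\vartheta$. Extend $\vartheta$ over the cell and exponentiate. On the final cell, extend $f_\sigma$ itself and project onto the unit disc. We fix one extension for each cell and each choice of boundary values. The result is an $O(1)$-Lipschitz map from $S=[1,M+1]^2$ to the unit disc. It has modulus $1$ unless $z$ points to $\last(\sigma)$.

Let $\bar z$ be the point of $S$ nearest to $z$, and put $F_\sigma(z)=\bar z+f_\sigma(\bar z)$. If $z\notin S$, then $f_\sigma(\bar z)$ is the unit vector towards $z_0$, which does not depend on $\sigma$. In this case $(z-\bar z)\cdot f_\sigma(\bar z)\le0$, so $|F_\sigma(z)-z|\ge1$. Thus $|F_\sigma(z)-z|<1$ only if $z$ points to $\last(\sigma)$.

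We claim that for any two lines,
\begin{equation}\label{eq:compare}
|F_\sigma(z)-F_{\sigma'}(z)|=O\big(|h^\sigma(z)-h^{\sigma'}(z)|\big).
\end{equation}
The left side vanishes outside $S$, so let $z\in C_{a_1,a_2}$. Obtain $z'$ by rounding $z_j$ to a nearest integer for each $j$ with $s_j^\sigma(a_j)\ne s_j^{\sigma'}(a_j)$. The table entries are integers, so $|z-z'|\le2|h^\sigma(z)-h^{\sigma'}(z)|$. If both coordinates are rounded, $z'$ is a corner. If one is rounded, $z'$ lies on a side governed by the table entry on which the lines agree. If neither is rounded, the cell has the same boundary values under both lines. In all cases $f_\sigma(z')=f_{\sigma'}(z')$, and~\eqref{eq:compare} follows from the Lipschitz bounds.

Since $h^{\sigma'}$ is $M$-Lipschitz, \eqref{eq:compare} implies that for all $z,\tilde z$,
\[
|F_\sigma(z)-F_{\sigma'}(\tilde z)|=O\big(|h^\sigma(z)-h^{\sigma'}(\tilde z)|+M|z-\tilde z|\big).
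\]
So $(z,h^\sigma(z))\mapsto F_\sigma(z)$ is well defined and $O(M)$-Lipschitz on the union of the graphs of all $h^\sigma$. Extend it to $\R^4$ and project onto $[0,M+2]^2$.
\end{proof}

We now make the dependence on $\sigma$ linear. Write $w=(z,q,h)\in\R^2\times\R^2\times\R^2$, where $q_j$ will stand for $z_j^2$, and say that $w$ points to $a$ if $z$ does. Let $\Sigma$ be the simplex of vectors in $\R^6_+$ with coordinate sum at most $M^4$. Define the affine functions
\[
\ell_{j,a,a'}(w)=h_j-a'\big((2a+1)z_j-q_j-a(a+1)\big).
\]
The \emph{constraints} of a link $(a,a')$ are $\ell_{1,a,a'}$ and $\ell_{2,a',a}$. Every constraint has $\ell(0)\ge2$. Let $P_\sigma$ be the set of $w\in\Sigma$ at which the constraints of all links of $\sigma$ are nonnegative.

\begin{lemma}\label{lem:VI}
Each $P_\sigma$ is nonempty. There is an $O(M)$-Lipschitz field $W:\Sigma\to\R^6$, independent of $\sigma$ and with $|W|=O(M^4)$, such that for every line $\sigma$: if $w\in P_\sigma$ and
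\[
(w'-w)\cdot W(w)\le M^{-32}\quad\text{for all }w'\in P_\sigma,
\]
then $w$ points to $\last(\sigma)$.
\end{lemma}
\begin{proof}
Write $y=(z,q)$. Then $P_\sigma=\{(y,h)\in\Sigma:h\ge H(y)\}$, where
\[
H_j(y)=\max\Big\{0,\ \max_a s_j^\sigma(a)\big((2a+1)z_j-q_j-a(a+1)\big)\Big\}.
\]
The map $H$ is $O(M^2)$-Lipschitz, and $H(z,z_1^2,z_2^2)=h^\sigma(z)$. With $\rho=M^{-16}$, define
\[
Y(w)=\big(F(z,h),\ \min\{z_1,M+3\}^2,\ \min\{z_2,M+3\}^2\big),\qquad W(w)=(Y(w)-y,\ -\rho h).
\]
The bounds on $W$ are immediate. For $w\in\Sigma$, put $y'=Y(w)$ and $w'=(y',H(y'))$. The coordinates of $w'$ are nonnegative and $O(M^3)$, so $w'\in P_\sigma$.

Now let $w$ satisfy the hypothesis, and put $\xi=h-H(y)\ge0$. As $H\ge0$ and $|h|\le M^4$,
\[
h\cdot(h-H(y'))\ge|\xi|^2-O(M^6)|y-y'|.
\]
Applying the hypothesis to $w'$ gives
\[
|y-y'|^2+\rho|\xi|^2\le\rho^2+O(\rho M^6)|y-y'|.
\]
Hence $|y-y'|=O(M^{-10})$ and $|\xi|=O(M^{-2})$. In particular $|F(z,h)-z|=O(M^{-10})$, so $z\in[0,M+3]^2$ and $|q_j-z_j^2|=O(M^{-10})$. It follows that $|h-h^\sigma(z)|=O(M^{-2})$, and therefore $|F(z,h^\sigma(z))-z|=O(1/M)$. Lemma~\ref{lem:plane} completes the proof.
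\end{proof}

\subsection{From Variational Inequalities to Preferences}
We split $W$ among seven players, each described by an ordered list of affine functions. Let $\nu=M^{-80}$, and let $X\subset\Sigma$ be a $\nu$-net of size $O((M^4/\nu)^6)=O(M^{504})$. For $w\in\Sigma$, let $\hat w\in X$ be a nearest net point.

\begin{lemma}\label{lem:lists}
There are seven ordered lists $(\varphi_{i,u})_{u\in X}$, $i\in[7]$, of affine functions on $\R^6$, independent of $\sigma$, with the following properties.
\begin{enumerate}
\item[(a)] $\varphi_{i,\hat w}(w)\le0$ for all $w\in\Sigma$ and $i\in[7]$.
\item[(b)] Let $w\in P_\sigma$. For each $i$, let $\varphi_i$ be a convex combination of entries of list $i$ that appear no later than $\varphi_{i,\hat w}$. If $\sum_i\varphi_i\le\nu$ on $P_\sigma$, then $w$ points to $\last(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a regular simplex centered at the origin, with vertices $c_1,\dots,c_7$ of norm $\Theta(M^4)$. Choose it so large that, for all $w\in\Sigma$, the barycentric coordinates $\theta_i(w)$ of $w+W(w)$ are at least $\frac1{14}$. Put $W_i(w)=\theta_i(w)(c_i-w)$. Then $\sum_iW_i=W$, and each $W_i$ is $O(M)$-Lipschitz with norm $O(M^4)$. Define
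\[
\varphi_{i,u}(w)=(w-u)\cdot W_i(u)-\beta,\qquad\text{where }\ \beta=\nu\max_{i,\,w\in\Sigma}|c_i-w|=O(M^4\nu).
\]
Order list $i$ by nonincreasing $|u-c_i|$. Part (a) holds because $|w-\hat w|\le\nu$ and $\theta_i\le1$.

If $u$ appears no later than $\hat w$ in list $i$, then $|u-c_i|^2-|w-c_i|^2\ge-2\beta$. Thus
\[
\varphi_{i,u}(w)=\frac{\theta_i(u)}2\big(|w-u|^2+|u-c_i|^2-|w-c_i|^2\big)-\beta\ \ge\ \frac{|w-u|^2}{28}-2\beta .
\]
In (b), write $\varphi_i=\E\,\varphi_{i,u_i}$ for a random $u_i$. Evaluating the hypothesis at $w$ gives $\sum_i\E|w-u_i|^2=O(M^4\nu)$. For all $w'\in\Sigma$ and $u\in X$,
\[
\big|\varphi_{i,u}(w')-(w'-w)\cdot W_i(w)\big|\le\beta+O(M^5)|w-u|.
\]
Taking expectations and summing over $i$, we obtain for every $w'\in P_\sigma$
\[
(w'-w)\cdot W(w)\le\nu+7\beta+O(M^7\sqrt\nu)=O(M^{-33}).
\]
Lemma~\ref{lem:VI} applies.
\end{proof}

Any ordered list can be enforced by a concave utility. Let $K$ be the sum of a nonempty polytope and $\R^k_+$, and put
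\[
d_K(x)=\min\{s\ge0:x+s\one\in K\}.
\]
This function is finite, convex and nonincreasing on $\R^k$.

\begin{lemma}\label{lem:utility}
Given $t_1,\dots,t_L\in\R^k$ and $\eta>0$, there is a concave nondecreasing $U:\R^k\to\R$ such that, for all $x$ and $j$,
\[
U(x)\ge U(t_j)\quad\Longrightarrow\quad x+\eta\one\in K_j:=\conv\{t_1,\dots,t_j\}+\R_+^k .
\]
\end{lemma}
\begin{proof}
Choose $\gamma_1,\gamma_2,\dots>0$ in turn so that $\gamma_j\eta\ge\sum_{l<j}\gamma_ld_{K_l}(t_j)$, and let $U=-\sum_l\gamma_ld_{K_l}$. Since $d_{K_l}(t_j)=0$ for $l\ge j$, we have $U(t_j)\ge-\gamma_j\eta$. So $U(x)\ge U(t_j)$ implies $d_{K_j}(x)\le\eta$.
\end{proof}

\subsection{The Hard Economy}
\begin{lemma}\label{lem:log}
There is an absolute $\eps_0>0$ such that, in the setting of Theorem~\ref{thm:lower} and for $\eps\le\eps_0$, every solver needs $\Omega(\min\{n,k\}\log(1/\eps)/\eps)$ samples.
\end{lemma}
\begin{proof}
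Let
\[
r=\Big\lfloor\frac{\min\{n,k\}-1}7\Big\rfloor\ge\frac{\min\{n,k\}}{14},\qquad M=\lfloor(8\eps)^{-1/505}\rfloor,\qquad\eta=\frac\nu{2n}.
\]
For lines $\sigma_1,\dots,\sigma_r$ we define an economy and a distribution.

\smallskip\noindent\textbf{Coordinates.} We describe a bundle $b$ by the vector $x\in\R^k$ with
\begin{equation}\label{eq:coords}
b=\tfrac1n\one+\kappa(x-\eta\one),
\end{equation}
where $\kappa>0$ is fixed below. The bundle is strictly affordable exactly when $p\cdot x<\eta$. The bundles $x^i$ assigned by any outcome satisfy $\sum_ix^i\le n\eta\one$.

\smallskip\noindent\textbf{Goods and players.} Form $r$ disjoint blocks, each with seven goods and seven players, called \emph{traders}. One further good is the \emph{tag} $*$, and one further player is the \emph{broker} $o$. Any remaining players are \emph{idle}.

Identify the goods of each block $g$ with the vertices of $\Sigma$. For an affine function $\varphi$, let $[\varphi]_g\in\R^k$ list the values of $\varphi$ at these vertices, with zeros outside block $g$. For $w\in\Sigma$, let $p^{g,w}\in\Delta$ list the barycentric coordinates of $w$ in the same way. Then $p^{g,w}\cdot[\varphi]_g=\varphi(w)$. If a price vector $p$ is nonzero on block $g$, then its restriction to the block is a positive multiple of $p^{g,w}$ for a unique $w$, which we denote by $w_g(p)$.

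\smallskip\noindent\textbf{Trades.} Let $A=\max_{i,u}|\varphi_{i,u}(0)|$ and $\Lambda=n(A+2r\eta)+1$. Write $\one_*$ for the unit vector of the tag. There are three kinds of \emph{trades}:
\begin{itemize}
\item the zero trade $0$;
\item the \emph{field trades} $[\varphi_{i,u}]_g-2\eta\one_*$ of block $g$, for $i\in[7]$ and $u\in X$;
\item the \emph{link trades} $\Lambda[\ell]_g$ of block $g$, for each constraint $\ell$ of each link of $\sigma_g$.
\end{itemize}
Each block has at most $M^{505}$ trades. Give each of them weight $4\eps/r$. Give the remaining weight, which is at least $\frac12$, to the zero trade. The distribution $\D$ picks a trade $t$ by weight, and then a uniform point of the cube $t+[0,\eta]^k$. It has a density. Choose $\kappa$ so small that, for all choices of lines, these cubes describe bundles in $[0,1]^k$.

\smallskip\noindent\textbf{Valuations.} The $i$th trader of block $g$ has the utility given by Lemma~\ref{lem:utility} for the following list: her field trades in the order of Lemma~\ref{lem:lists}, followed by $0$. An idle player has the utility for the list consisting of $0$ alone. These utilities do not depend on the lines.

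Let $K$ be the convex hull of $0$ and all link trades, plus $\R^k_+$. Let $\psi(x)=\sum_gp^{g,0}\cdot x$. Let $\Gamma$ be $\eta^{-2}$ times the maximum of $\|x\|_\infty$ over the cubes of field trades. The broker's utility is
\[
U_o(x)=\min\big\{\psi(x)/\Lambda,\ \ 1+\Gamma x_*,\ \ 1-d_K(x)/\eta\big\}.
\]
It is concave and nondecreasing. Also $U_o(0)=0$, and $U_o(t)=1$ for every link trade $t$, because $\ell(0)\ge2$. We obtain nonnegative valuations by transferring the utilities through~\eqref{eq:coords} and adding a constant independent of the lines.

\smallskip\noindent\textbf{The labels disclose nothing.} On the cubes of the zero trade and the link trades, $d_K=0$. On the cube of a field trade, $x_*\le-\eta$ and $d_K(x)\le\|x\|_\infty$, so $1+\Gamma x_*\le1-d_K(x)/\eta\le 1$. Hence, on the whole support of $\D$,
\[
U_o(x)=\min\{\psi(x)/\Lambda,\ 1+\Gamma x_*,\ 1\}.
\]
This expression does not involve the lines. A labelled sample can therefore be simulated from one round of Lemma~\ref{lem:guess} with $\mu=8\eps/r$. If a link is shown, we pick one of its two trades uniformly. Otherwise we pick the zero trade or a field trade according to their known weights. We then draw a point of the cube and compute its labels.

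\smallskip\noindent\textbf{An accurate outcome discloses most ends.} Fix an outcome with loss at most $\eps$. Call a trade $t$ \emph{violated} if $p\cdot t\le0$ and $U_i(x^i)<U_i(t)$ for some player $i$. By monotonicity, every point of $t+[0,\eta)^k$ is then a strict objection. So the zero trade is not violated, and at least $3r/4$ blocks have no violated trade.

Since the zero trade is not violated, $U_i(x^i)\ge U_i(0)$ for every player $i$. For the broker this gives $x^o+\eta\one\in K$. For any other player, $x^i+\eta\one$ dominates a convex combination of her list, and so $\psi(x^i)\ge-A-r\eta$. Feasibility yields
\[
\psi(x^o)\le nr\eta+n(A+r\eta)<\Lambda,\qquad\text{hence}\qquad U_o(x^o)<1 .
\]

Let $g$ be a block with no violated trade. The broker strictly prefers each of its link trades $t$ to $x^o$, so $p\cdot t>0$ for all of them. Consequently $w=w_g(p)$ is defined and lies in $P_{\sigma_g}$.

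By Lemma~\ref{lem:lists}(a), the field trade $t=[\varphi_{i,\hat w}]_g-2\eta\one_*$ has $p\cdot t\le0$. The $i$th trader of the block thus weakly prefers her own bundle $x$ to $t$. By Lemma~\ref{lem:utility},
\[
x+\eta\one\ge[\varphi_i]_g-2\eta\one_*,
\]
where $\varphi_i$ is a convex combination of entries of list $i$ that appear no later than $\varphi_{i,\hat w}$.

Take any $w'\in P_{\sigma_g}$, and evaluate all assigned bundles at the prices $p^{g,w'}$. The bundle of the $i$th trader of block $g$ is worth at least $\varphi_i(w')-\eta$. Every other trader or idle player contributes at least $-\eta$, since her list vanishes on block $g$. So does the broker, since $p^{g,w'}$ is nonnegative on $K$. The total is at most $n\eta$, so
\[
\textstyle\sum_{i=1}^7\varphi_i(w')\le2n\eta=\nu .
\]
By Lemma~\ref{lem:lists}(b), $w_g(p)$ points to $\last(\sigma_g)$.

\smallskip
A successful solver therefore names at least $3r/4$ ends with probability at least $1-\delta\ge\frac34$. By Lemma~\ref{lem:guess}, it uses more than $r\log M/(32\eps)$ samples, and $\log M=\Omega(\log\frac1\eps)$.
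\end{proof}

The other terms follow from the standard hidden-bit method~\cite{EHKV}. The proof is in the appendix.

\begin{lemma}\label{lem:linear}
In the setting of Theorem~\ref{thm:lower}, every solver needs $\Omega((n+k+\log(1/\delta))/\eps)$ samples.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\eps\le\eps_0$, average the bounds of Lemmas~\ref{lem:log} and~\ref{lem:linear}. For $\eps>\eps_0$ we have $\log\frac1\eps=O(1)$, and Lemma~\ref{lem:linear} suffices.
\end{proof}

\subsection{Consequences}
\begin{corollary}\label{cor:tight}
For equal endowments and $n\ge k\ge8$,
\[
\mpac=\Theta\Big(\frac{n+k\log(1/\eps)+\log(1/\delta)}\eps\Big),
\]
and every consistent solver attains this rate. If in addition $n\ge k\log k$ or $\eps\le1/k$, the same formula holds for the worst case over all endowments.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:exist} with Theorems~\ref{thm:upper} and~\ref{thm:lower}. For general endowments, use $k\log\tau\le k\log n\le k\log k+n$.
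\end{proof}

One may instead ask only that each player separately objects with probability at most $\eps$. This changes the loss by a factor of at most $n$. So for equal endowments and fixed $n,k\ge8$ and $\delta$, the rate is $\Theta(\frac1\eps\log\frac1\eps)$ under that definition too.

Our last result concerns the setting of~\cite{PC}. Given sampled halfspaces, let $P$ be their intersection with $\Sigma$. A \emph{selection rule} returns some $w\in P$ with $(w'-w)\cdot W(w)\le0$ for all $w'\in P$. Its \emph{risk} is the probability that a fresh halfspace excludes $w$.

\begin{corollary}
For every sufficiently small $\eps$ there are a simplex $\Sigma\subset\R^6$ and a Lipschitz field $W$ with the following property. Suppose a selection rule has risk at most $\eps$ with probability at least $\frac34$, for every distribution over halfspaces that share a point of $\Sigma$. Then it uses $\Omega(\frac1\eps\log\frac1\eps)$ samples.
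\end{corollary}
\begin{proof}
Let $M=\lfloor1/(2\eps)\rfloor$, and sample uniformly from the $2(M-1)$ constraints of a random line $\sigma$. Each has probability greater than $\eps$, so an output of risk at most $\eps$ lies in $P_\sigma$. Since $P_\sigma\subseteq P$, it points to $\last(\sigma)$ by Lemma~\ref{lem:VI}. Apply Lemma~\ref{lem:guess} with $r=1$ and $\mu=1/(M-1)$.
\end{proof}

\section{Conclusions and Future Work}
For exchange economies with equal endowments and $n\ge k\ge8$, choosing carefully among consistent outcomes saves at most a constant factor in the worst case, and each good costs order $\frac1\eps\log\frac1\eps$ samples. Two gaps remain. When $k$ is much larger than $n$, our bounds place the coefficient of $\frac1\eps\log\frac1\eps$ between order $n$ and order $k$. For unequal endowments, we do not know whether the additional term $k\log k/\eps$ is needed.

We have not optimized constants, and the threshold $\eps_0$ in Lemma~\ref{lem:log} is extremely small. It would be interesting to find the least number of goods that forces the logarithm, and to decide whether it disappears under gross substitutes.

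\begin{thebibliography}{99}\small
\bibitem{BPZ} M.-F. Balcan, A. D. Procaccia and Y. Zick. Learning cooperative games. In \emph{IJCAI}, 2015.
\bibitem{BSV} E. Balkanski, U. Syed and S. Vassilvitskii. Statistical cost sharing. In \emph{NIPS}, 2017.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem{CD} X. Chen and X. Deng. On the complexity of 2D discrete fixed point problem. \emph{Theoretical Computer Science}, 410(44), 2009.
\bibitem{DS} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.
\bibitem{Deb59} G. Debreu. \emph{Theory of Value}. Wiley, 1959.
\bibitem{Deb74} G. Debreu. Excess demand functions. \emph{Journal of Mathematical Economics}, 1(1), 1974.
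\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.
\bibitem{Hanneke} S. Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 5(4), 1989.
\bibitem{HMRRV} J. Hsu, J. Morgenstern, R. Rogers, A. Roth and R. Vohra. Do prices coordinate markets? In \emph{STOC}, 2016.
\bibitem{JZ} T. Jha and Y. Zick. A learning framework for distribution-based game-theoretic solution concepts. arXiv:1903.08322, 2019. Theorem numbers refer to this version.
\bibitem{LPVZ} O. Lev, N. Patel, V. Viswanathan and Y. Zick. The price is (probably) right: Learning market equilibria from samples. In \emph{AAMAS}, 2021.
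\bibitem{PC} D. Paccagnan and M. C. Campi. The scenario approach meets uncertain variational inequalities and game theory. arXiv:1903.06762, 2019.
\bibitem{Pap} C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences}, 48(3), 1994.
\bibitem{SZ} J. Sliwinski and Y. Zick. Learning hedonic games. In \emph{IJCAI}, 2017.
\end{thebibliography}

\appendix
\section{Missing Proofs for Section 1}
\begin{proof}[Proof of Proposition~\ref{prop:Sd}]
With equal endowments, an objection set is the intersection of the common budget set with a set of the form $\{b:v_i(b)>u_i\text{ for some }i\}$. Budget sets have VC dimension at most $k$. Sets of the second form have VC dimension at most $n$, as in~\cite[Lemma 3.1]{JZ}: each point of a shattered set must be the unique maximizer of some $v_i$ on that set. If $d\ge n+k$ points are shattered by objection sets, Sauer's lemma gives
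\[
2^d\le\binom d{\le k}\binom d{\le n}\le\binom{2d}{\le n+k}\le\Big(\frac{2\mathrm ed}{n+k}\Big)^{n+k},
\]
and hence $d\le5(n+k)$.

For the lower bound, take pairwise incomparable bundles $b^1,\dots,b^n\in(0,\frac1n)^k$, and let $v_i(b)=\min_jb_j/b^i_j$. Choose $\gamma\in(0,1)$ larger than every $v_i(b^{i'})$ with $i'\ne i$. Assign each player $i$ either $b^i$ or $\gamma b^i$, at any prices. Then $b^i$ is an objection, and a strict one, exactly when $i$ receives $\gamma b^i$.
\end{proof}

\section{Missing Proofs for Section 3}
\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We give two families of instances, indexed by $\omega\in\{1,2\}^d$, one with $d=\lfloor k/2\rfloor$ and one with $d=n$. Both have the following properties.
\begin{enumerate}
\item[(i)] $\D$ is a mixture of uniform distributions on cubes. It gives weight $8\eps/d$ to each of $Q_1,\dots,Q_d$, and the remaining weight to $Q_0$.
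\item[(ii)] For $j\ge1$, the cube $Q_j$ and its labels depend only on $\omega_j$. The cube $Q_0$ and its labels are fixed.
\item[(iii)] Every outcome determines, independently of $\omega$, a set $I$ of at least $0.4d$ indices and values $(\hat\omega_j)_{j\in I}$. If $j\in I$ and $\omega_j=\hat\omega_j$, then almost every point of $Q_j$ is a strict objection.
\end{enumerate}
Draw $\omega$ uniformly. Suppose that at most $d/10$ of the components $Q_1,\dots,Q_d$ are sampled. Then $I$ contains at least $0.3d$ unsampled indices. Their bits remain independent and uniform, given the sample, its components and the output. With conditional probability at least $\frac12$, at least half of them satisfy $\omega_j=\hat\omega_j$, and the loss is then at least $1.2\eps$.

The supposition has probability at least $1-80\eps m/d$ by Markov's inequality. It also has probability at least $(1-8\eps)^m\ge\exp(-16\eps m)$. For a successful solver both quantities are at most $2\delta\le\frac12$. Hence $m\ge d/(160\eps)$ and $m\ge\log(1/\delta)/(32\eps)$. It remains to describe the families. As before, we add a fixed constant to make the valuations nonnegative.

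\smallskip\noindent\textbf{Goods.} Let $d=\lfloor k/2\rfloor$, and form disjoint pairs of goods $(j,1),(j,2)$ for $j\in[d]$. Use the coordinates~\eqref{eq:coords} with $\eta=1/(2k)$ and small $\kappa$. Let
\[
Q_j=\one_{(j,\omega_j)}-\one_{(j,3-\omega_j)}+[0,\eta]^k,\qquad Q_0=\one+[0,\eta]^k,
\]
where subscripts denote unit vectors. Every player has utility $\min\{1,\sum_jx_{(j,\omega_j)}\}$, which equals $1$ on all the cubes. By feasibility, some player's assigned bundle has utility at most $d\eta<1$. So (iii) holds with $I=[d]$, where $\hat\omega_j$ indexes a cheapest good of pair $j$.

\smallskip\noindent\textbf{Players.} Let $d=n$ and $\xi=1/(10n^2)$, and use the original coordinates. Let $b^i$ consist of $1.8/n$ units of good $\omega_i$, $2i\xi$ units of good $3$, and $2(n+1-i)\xi$ units of good $4$. Put $Q_i=b^i+[0,\xi]^k$ and $Q_0=[0,\xi]^k$. Player $i$ has utility
\[
\min\Big\{1,\ \frac{n\,b_{\omega_i}}{1.8},\ 1+\frac{b_3-b^i_3}\xi,\ 1+\frac{b_4-b^i_4}\xi\Big\}.
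\]
This equals $1$ on $Q_i$. On every other cube one of the last two terms is at most $0$, so the minimum does not depend on $\omega_i$. This gives (ii).

Let $\hat\omega$ be a cheapest good among goods $1$ and $2$. Let $I$ be the set of players assigned less than $1.8/n$ of it, and put $\hat\omega_i=\hat\omega$. By feasibility, $I$ has at least $4n/9$ members. Suppose $i\in I$ and $\omega_i=\hat\omega$. Then $i$ strictly prefers every $b\in Q_i$ to her own bundle, and
\[
p\cdot b\le(p_1+p_2)\Big(\frac{0.9}n+\xi\Big)+(1-p_1-p_2)(2n+1)\xi<\frac1n .
\]
This gives (iii).
\end{proof}
\end{document}
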